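\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Maximum-Entropy Exploration:\\ the Effective Horizon of a Concave Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning (RL) with discount $\gamma$, about $H=1/(1-\gamma)$ Bellman sweeps produce an $\epsilon$-optimal policy, up to a logarithm and whatever the number of states. Concave Utility RL (CURL) is a Mean-Field Game (MFG), in which agents displace one another, so there is no reason for influence to stop at distance $H$. We ask what replaces the effective horizon. We answer for maximum-entropy exploration and Kullback--Leibler marginal matching: it is $H/\sqrt\epsilon$. We give an algorithm that reaches accuracy $\epsilon$ on the unsmoothed utility with $\tilde O(H/\sqrt\epsilon)$ forward and backward sweeps, in any finite MDP, the size of the MDP entering only through logarithms. The same bound holds for exploitability when the initial distribution has full support. Conversely, every algorithm that propagates information along transitions needs $\Omega(\gamma H/\sqrt\epsilon)$ sweeps, already in a deterministic corridor. Both exponents are therefore optimal.
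\end{abstract}

\section{Introduction}

Discounting makes Reinforcement Learning (RL) local. A reward collected much more than $H=1/(1-\gamma)$ steps away hardly matters, so value iteration stops after $\tilde O(H)$ sweeps, however large the environment. Concave Utility RL (CURL) replaces the expected reward by a concave function of the occupancy measure. Its leading examples are pure exploration, which maximizes the entropy of the state occupancy~\citep{hazan}, and marginal matching, which minimizes a Kullback--Leibler (KL) divergence to a target~\citep{lee}.

Geist et al.~\citep{geist} showed that CURL is a Mean-Field Game (MFG). They compared Fictitious Play (FP) with Online Mirror Descent (OMD)~\citep{perolat} by counting policy evaluations, starting with these two examples. Their convergence rate requires a Lipschitz reward and covers neither example without smoothing. Their viewpoint also raises a question that, as far as we know, has not been asked. Each agent of the game looks $H$ steps ahead, but it reacts to a crowd, whose members react to other crowds further away. \emph{How far must information travel, and so how many sweeps are needed, to solve the game?}

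We show that the answer is $H/\sqrt\epsilon$, up to logarithms. The upper bound (Thm.~\ref{thm:main}) holds for arbitrary stochastic dynamics, with no smoothing of the utility and no distribution mismatch coefficient. In the unit of~\citep{geist}, it is the cost of $\tilde O(1/\sqrt\epsilon)$ iterative policy evaluations. The best dimension-free bound we can derive from the literature is its square, $\tilde O(H^2/\epsilon)$ sweeps. Our algorithm charges half of the entropy to the mass entering a state and half to the mass leaving it, and reconciles the two with prices. The main step is to prove that $\tilde O(H)$ price updates halve the optimality gap of any suitably positive policy. The lower bound (Thm.~\ref{thm:lower}) comes from a corridor in which the whole population must shift to make room for a surplus at one end.

\section{Background and Related Works}

Operations on vectors are componentwise. For positive vectors $u,u'$, not necessarily normalized, write
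\[
h(u)=\ip{u}{\ln u-1},\quad D(u\|u')=\ip{u}{\ln\tfrac{u}{u'}}+\ip{u'-u}{\one},\quad d(u,u')=\|\sqrt u-\sqrt{u'}\|_2,\quad \|g\|_u^2=\ip{u}{g^2}.
\]
So $D$ is the Bregman divergence of $h$, and $d$ is the Hellinger distance. We use the following standard facts.

\begin{prop}
For any vector $g$ and any $c\geq0$,
\begin{gather}
d(u,u')^2\leq D(u\|u')\leq\ip{(u-u')^2}{1/u'},\label{eq:e1}\\
u\leq e^cu'\ \Rightarrow\ D(u\|u')\leq(3+c)\,d(u,u')^2\ \text{ and }\ \|\ln\tfrac u{u'}\|_u\leq(2+c)\,d(u,u'),\label{eq:e2}\\
\|g\|_u\leq\|g\|_{u'}+\|g\|_\infty d(u,u'),\qquad \ip{|g|}{|u-u'|}\leq(\|g\|_u+\|g\|_{u'})\,d(u,u').\label{eq:e3}
\end{gather}
\end{prop}
\begin{proof}
For \eqref{eq:e1} and \eqref{eq:e2}, work on one coordinate and use $1-1/t\leq\ln t\leq t-1$, with $t=u/u'$ for the upper bound in \eqref{eq:e1} and $t=\sqrt{u/u'}$ otherwise. In \eqref{eq:e2}, when $t>1$, first split $t^2\ln t=(t-1)^2\ln t+(2t-1)\ln t$ and $t\ln t=(t-1)\ln t+\ln t$, and use $2\ln t\leq c$ in the first terms. Eq.~\eqref{eq:e3} follows from the Minkowski and Cauchy--Schwarz inequalities.
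\end{proof}

\subsection{Entropic Utilities and Their Game}

Consider a finite MDP $\{\states,\actions,P,r,\gamma,\rho_0\}$ with $\|r\|_\infty\leq R$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and identify a function of $s$ with a function of $(s,a)$ when needed. A policy $\pi$ has state kernel $P_\pi$, state occupancy $\rho_\pi=(1-\gamma)\rho_0+\gamma P_\pi^\top\rho_\pi$, and state-action occupancy $\mu_\pi=\rho_\pi\pi$. The measures $\mu_\pi$ form a polytope $M$. With $\rho$ the state marginal of $\mu$, we maximize
\begin{equation}
F(\mu)=\ip{\mu}{r}-\ip{\rho}{\ln\rho}.\label{eq:F}
\end{equation}
Pure exploration is $r=0$. Matching a positive target $\rho_{\rm tar}$ is $r=\ln\rho_{\rm tar}$, for which $R=\ln(1/\min\rho_{\rm tar})$ is a logarithm. Rewards with an entropy bonus or a KL penalty on states also have this form, after rescaling.

\textbf{Exploitability.} The associated MFG has reward $r-\ln\rho$, up to a constant~\citep{geist}. The exploitability is $\phi(\pi)=\max_{\pi'}\ip{\mu_{\pi'}-\mu_\pi}{r-\ln\rho_\pi}$. By concavity, $\max_MF-F(\mu_\pi)\leq\phi(\pi)$.

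\subsection{Sweeps}

A \textbf{sweep} is one product by $P$ (backward) or by $P^\top$ (forward), together with operations performed separately at each state. The model is known and arithmetic is exact.

For the lower bound we allow more. Call two states neighbors if one can lead to the other in one step. In a \textbf{local algorithm}, each state $s$ initially knows its name, $\rho_0(s)$, $r(s,\cdot)$ and the transitions into and out of $s$. It also knows $|\states|$, $|\actions|$, $\gamma$, $\epsilon$, $R$ and a given lower bound on $\rho_0$. At each sweep it exchanges arbitrary messages with its neighbors, and at the end it outputs $\pi(\cdot|s)$. Value iteration is local. So are FP and OMD when their evaluations and best responses are computed iteratively.

\subsection{Related Works}

\textbf{CURL and MFGs.} Hazan et al.~\citep{hazan} smooth the entropy and use $\tilde O(|\states|/\epsilon^2)$ best responses. Tiapkin et al.~\citep{tiapkin} study its sample complexity, a different resource. Moreno et al.~\citep{moreno} run mirror descent with the conditional entropy, at rate $O(k^{-1/2})$ for Lipschitz utilities. Guillou et al.~\citep{guillou} obtain $O(k^{-1})$ for the last iterate of Mirror-Prox, with Lipschitz costs and game-dependent constants. Dualizing the forward equation is classic for potential MFGs~\citep{benamou,bonnans}, and Bayraktar et al.~\citep{bayraktar} recently gave a primal--dual KL method with an $O(k^{-1})$ residual.

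\textbf{Relative smoothness.} By data processing, the state entropy is $\gamma H$-smooth relative to the conditional entropy. The theory of~\citep{lu} then gives $O(H\ln|\actions|/\epsilon)$ mirror steps, each a regularized best response. This is the bound $\tilde O(H^2/\epsilon)$ quoted above. Relative smoothness alone does not allow acceleration~\citep{dragomir}, even for the entropy kernel~\citep{aguirre}, although acceleration is observed empirically~\citep{hanzely}.

\textbf{Borrowed tools.} Our price update uses Sherman's area-convex regularizer~\citep{sherman}, made explicit with the extrapolation of Chambolle and Pock~\citep{cp}. Restarting a primal--dual method under an error bound is known for linear programs~\citep{applegate}. Our subroutine is the accelerated Bregman scheme of~\citep{auslender,tseng}, with a floor on the weights in the spirit of~\citep{herbster}. Its analysis exploits nonnegativity, as width-independent solvers do~\citep{azo}. The lower bound is an indistinguishability argument, as in distributed computing~\citep{linial}; see~\citep{goyal} for lower bounds on value iteration.

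\section{Policy Evaluation Prices the Bellman Flow}
\label{sec:prices}

Until Thm.~\ref{thm:main}, assume that $(1-\gamma)\rho_0\geq\delta>0$, so that $\delta\leq\rho_\pi\leq1$ for all $\pi$. Set
\[
\ell=2+\ln(1/\delta),\qquad G=R+\ln|\actions|+\ell,\qquad\lambda=6HG.
\]
Fix a temperature $\sigma\in(0,1]$. For a policy $\pi$, let $r_\pi^\sigma(s)=\sum_a\pi(a|s)(r(s,a)-\sigma\ln\pi(a|s))$ and
\[
F_\sigma(\pi)=\ip{\rho_\pi}{r^\sigma_\pi-\ln\rho_\pi},\qquad v_\pi=(I-\gamma P_\pi)^{-1}(r_\pi^\sigma-\ln\rho_\pi),\qquad\omega_\pi=v_\pi+\tfrac12\ln\rho_\pi.
\]
We have $F_\sigma(\pi)=(1-\gamma)\ip{\rho_0}{v_\pi}$ and $\|v_\pi\|_\infty\leq HG$. As a function of $\mu_\pi$, $F_\sigma$ is continuous and concave on $M$. Let $\pi_*$ be a maximizer, with associated $\mu_*,\rho_*,v_*,\omega_*$, and define the gap $\Gamma(\pi)=F_\sigma(\pi_*)-F_\sigma(\pi)\leq2G$.

\textbf{Splitting the entropy.} Any positive $x\in\R^{\states\times\actions}$ has an outflow, an inflow and a policy:
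\[
o(x)=\sum_ax(\cdot,a),\qquad\iota(x)=(1-\gamma)\rho_0+\gamma P^\top x,\qquad\pi_x=x/o(x).
\]
It belongs to $M$ exactly when $o(x)=\iota(x)$. For a price $\omega\in\R^\states$, define
\begin{equation}
\lag(x,\omega)=\ip{x}{\sigma\ln\pi_x-r}+\tfrac12h(o(x))+\tfrac12h(\iota(x))+\ip{\omega}{o(x)-\iota(x)}+1.
\end{equation}
This is convex in $x$, and $\lag(\mu_\pi,\omega)=-F_\sigma(\pi)$ for every $\omega$. The price $\omega_\pi$ removes any gain from violating the flow.

\begin{prop}\label{prop:round}
For any positive $x$ with policy $\pi=\pi_x$, we have $\lag(x,\omega_\pi)\geq-F_\sigma(\pi)$.
\end{prop}
\begin{proof}
The function $o\mapsto\lag(o\pi,\omega_\pi)$ is convex. Its gradient at $o=\rho_\pi$ is
\[
-r^\sigma_\pi+\tfrac12(I+\gamma P_\pi)\ln\rho_\pi+(I-\gamma P_\pi)\omega_\pi=-r_\pi^\sigma+\ln\rho_\pi+(I-\gamma P_\pi)v_\pi=0.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:opt}
The policy $\pi_*$ is positive and satisfies
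\begin{equation}
r-\ln\rho_*=\sigma\ln\pi_*+v_*-\gamma Pv_*.\label{eq:soft}
\end{equation}
The measure $\mu_*$ minimizes $\lag(\cdot,\omega_*)$. With $\kappa_\pi(s)=\sigma D(\pi(\cdot|s)\|\pi_*(\cdot|s))$, any policy satisfies
\begin{equation}
(I-\gamma P_\pi)(v_*-v_\pi)=\ln\tfrac{\rho_\pi}{\rho_*}+\kappa_\pi,\qquad\Gamma(\pi)=D(\rho_\pi\|\rho_*)+\ip{\rho_\pi}{\kappa_\pi}\geq\sigma D(\mu_\pi\|\mu_*).\label{eq:gap}
\end{equation}
\end{prop}
\begin{proof}
The state entropy is differentiable at $\rho_*$ and the conditional entropy is concave. So $\pi_*$ also maximizes $\ip{\mu_\pi}{r-\ln\rho_*-\sigma\ln\pi}$, which is a regularized MDP~\citep{regmdp}. Let $v$ be the fixed point of the contraction $v\mapsto\sigma\ln\sum_a\exp((r-\ln\rho_*+\gamma Pv)/\sigma)$, and $\pi^\circ$ the corresponding softmax policy. The pair $(\pi^\circ,v)$ satisfies \eqref{eq:soft} in place of $(\pi_*,v_*)$. The objective of this MDP therefore equals
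\[
(1-\gamma)\ip{\rho_0}{v}-\sigma\sum_s\rho_\pi(s)D(\pi(\cdot|s)\|\pi^\circ(\cdot|s)).
\]
Hence $\pi_*=\pi^\circ$, and then $v_*=v$. Eq.~\eqref{eq:soft} says exactly that $\nabla_x\lag(\mu_*,\omega_*)=0$.

Averaging \eqref{eq:soft} over $\pi(\cdot|s)$ and subtracting the equation defining $v_\pi$ gives the first identity of \eqref{eq:gap}. Its inner product with $\rho_\pi$ gives the second. The inequality follows from the chain rule for KL and $\sigma\leq1$.
\end{proof}

The next property says that evaluating a good policy gives a good price. Up to the factor $G$, the error is amplified by a single power of $H$.

\begin{prop}\label{prop:eb}
For any policy, $\|\omega_\pi-\omega_*\|_\infty\leq\frac52HG$ and $\|\omega_\pi-\omega_*\|_{\rho_*}\leq\lambda\sqrt{\Gamma(\pi)}$.
\end{prop}
\begin{proof}
Write $\rho=\rho_\pi$, $\Gamma=\Gamma(\pi)$, $g=v_*-v_\pi$ and $y=\ln(\rho/\rho_*)$. Then $\omega_*-\omega_\pi=g-y/2$, with $\|g\|_\infty\leq2HG$ and $\|y\|_\infty\leq\ell-2$. This gives the first bound. By \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:gap},
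\begin{equation}
d(\rho,\rho_*)\leq\sqrt\Gamma,\qquad\|y\|_\rho\leq\ell\sqrt\Gamma.\label{eq:y}
\end{equation}
Since $\gamma P_\pi^\top\rho\leq\rho$, Jensen's inequality gives $\|\gamma P_\pi g\|_\rho\leq\sqrt\gamma\|g\|_\rho$. Therefore
\[
\frac{\|g\|_\rho^2}{2H}\overset{(a)}{\leq}\ip{\rho g}{(I-\gamma P_\pi)g}\overset{(b)}{=}\ip{\rho g}{y+\kappa_\pi}\overset{(c)}{\leq}\|g\|_\rho\,\ell\sqrt\Gamma+2HG\Gamma\leq\frac{\|g\|^2_\rho}{4H}+(H\ell^2+2HG)\Gamma,
\]
where \emph{(a)} uses $1-\sqrt\gamma\geq\frac1{2H}$, \emph{(b)} is \eqref{eq:gap}, and \emph{(c)} uses \eqref{eq:y}, $\kappa_\pi\geq0$ and $\ip{\rho}{\kappa_\pi}\leq\Gamma$. As $G\geq\ell\geq2$, we get $\|g\|_\rho\leq3HG\sqrt\Gamma$, and so $\|g-y/2\|_\rho\leq\frac72HG\sqrt\Gamma$. By \eqref{eq:e3}, changing the weight from $\rho$ to $\rho_*$ adds at most $\frac52HG\sqrt\Gamma$.
\end{proof}

\section{Algorithms}

Alg.~\ref{alg:main} alternates policy evaluation and policy improvement. An improvement solves $T$ \emph{static} problems, that is, problems with no flow constraint. For an accuracy $\epsilon\in(0,1]$, the parameters are
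\begin{equation}
Z=\frac{8|\actions|(1+R)}{\delta\epsilon},\quad L=\lceil500\ln Z\rceil,\quad\sigma=\frac{\epsilon}{2+2\ln|\actions|},\quad T=\lceil2000L\lambda\rceil.\label{eq:params}
\end{equation}
Write $\nu(x)=(o(x),\iota(x),\sigma x)$ for the concatenation of these three vectors. The static problem of step $t$ is to minimize
\begin{multline}
E_t(x)=\frac{\lag(x,\hat\omega)}{\lambda}+\ip{2w_{t-1}-w_{t-2}}{o(x)-\iota(x)}\\+\ip{w_{t-1}^2-w_{t-2}^2}{o(x)+\iota(x)}+100\,D(\nu(x)\|\nu_{t-1}).\label{eq:E}
\end{multline}

\begin{algorithm}
\caption{Split policy iteration.\label{alg:main}}
Set $\pi$ to the uniform policy\;
\For{$L$ rounds}{
Starting from $\hat\rho=\rho_0$, repeat $\lceil HL\rceil$ times $\hat\rho\leftarrow(1-\gamma)\rho_0+\gamma P_\pi^\top\hat\rho$\;
Starting from $\hat v=0$, repeat $\lceil HL\rceil$ times $\hat v\leftarrow r^\sigma_\pi-\ln\hat\rho+\gamma P_\pi\hat v$\;
Set $\hat\omega=\hat v+\frac12\ln\hat\rho$, $x_0=\hat\rho\pi$, $o_0=\iota_0=\hat\rho$, $\nu_0=(o_0,\iota_0,\sigma x_0)$ and $\theta_0=w_0=w_{-1}=0$\;
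\For{$t=1,\dots,T$}{
Compute $x_t$ by running Alg.~\ref{alg:static} on $E_t/202$, and set $\nu_t=(o_t,\iota_t,\sigma x_t)=\nu(x_t)$\;
Update $\theta_t=\theta_{t-1}+o_t-\iota_t$ and $w_t=\operatorname{clip}_{[-1,1]}\big(\frac{\theta_t}{2(o_t+\iota_t)}\big)$\;
}
Set $\pi\leftarrow\pi_{\bar x}$, with $\bar x=\frac1T\sum_{t=1}^Tx_t$\;
}
\Return{$\pi$}
\end{algorithm}

\subsection{Updating the Prices}

The price correction $w_t$ at a state is its accumulated imbalance divided by its \emph{current} traffic. This normalization is what avoids a mismatch coefficient. The traffic may change by a large factor in one step, and the term in $w^2$ of Eq.~\eqref{eq:E} compensates for this. Write $\nu_*=\nu(\mu_*)$ and $D_t=D(\nu_*\|\nu_t)$.

\begin{theorem}\label{thm:prices}
Consider one round, and assume that $\ip{\nabla E_t(x_t)}{x_t-\mu_*}\leq\xi$ for $t=1,\dots,n$. Then, for any $\omega$ with $\|\omega-\hat\omega\|_\infty\leq\lambda$,
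\[
\frac1\lambda\sum_{t=1}^n\big(\lag(x_t,\omega)+F_\sigma(\pi_*)\big)+50D_n\leq100D_0+\frac{8}{\lambda^2}\|\omega-\hat\omega\|_{\rho_*}^2+n\xi.
\]
\end{theorem}
\begin{proof}
Sums run over $t=1,\dots,n$. Within this proof, redefine $\nu_{n+1}=\nu_*$. Write
\begin{gather*}
e_t=o_t-\iota_t,\qquad m_t=o_t+\iota_t,\qquad d_t=d(\nu_t,\nu_{t-1}),\\
\Delta_t=w_t-w_{t-1},\qquad c_t=w_t^2-w_{t-1}^2,\qquad q_t=\|\Delta_t\|_{m_{t-1}}.
\end{gather*}
Thus $e_{n+1}=0$, $m_{n+1}=2\rho_*$ and $d_{n+1}^2\leq D_n$. Also $\Delta_0=c_0=0$, $|\Delta_t|\leq2$ and $|c_t|\leq2|\Delta_t|$. We apply \eqref{eq:e3} to vectors $(g,g,0)$, whose norm with weight $\nu_t$ is $\|g\|_{m_t}$.

\emph{The static step.} By the assumption, convexity of $\lag$, the three-point identity for $D$, and \eqref{eq:e1},
\begin{multline}
\frac{\lag(x_t,\hat\omega)+F_\sigma(\pi_*)}\lambda+\ip{w_{t-1}+\Delta_{t-1}}{e_t}+\ip{c_{t-1}}{m_t-m_{n+1}}\\\leq100(D_{t-1}-D_t-d_t^2)+\xi.\label{eq:primal}
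\end{multline}
Let $S$ be the sum over $t$ of the two inner products. Shifting indices,
\[
S=\sum_t\big(\ip{w_t}{e_t}+\ip{\Delta_t}{e_{t+1}-e_t}+\ip{c_t}{m_{t+1}}\big)-\|w_n\|^2_{m_{n+1}}.
\]

\emph{The price step.} For $0\leq t\leq n$, $w_t$ maximizes $\ip{\theta_t}{w}-\|w\|^2_{m_t}$ over $[-1,1]^\states$. So, for $w$ in this box,
\begin{equation}
\ip{\theta_t}{w-w_t}\leq\|w\|_{m_t}^2-\|w_t\|_{m_t}^2-\|w-w_t\|_{m_t}^2.\label{eq:dual}
\end{equation}
At time $t-1$ with $w=w_t$, this gives $\ip{\theta_t}{w_t}-\ip{\theta_{t-1}}{w_{t-1}}\leq\ip{w_t}{e_t}+\ip{c_t}{m_{t-1}}-q_t^2$. Hence
\begin{equation}
S\geq\ip{\theta_n}{w_n}-\|w_n\|^2_{m_{n+1}}+\sum_t\big(q_t^2+\ip{\Delta_t}{e_{t+1}-e_t}+\ip{c_t}{m_{t+1}-m_{t-1}}\big).\label{eq:S}
\end{equation}

\emph{The cross terms.} Let $\alpha=d_t+d_{t+1}$. The vectors $\nu_{t-1},\nu_t,\nu_{t+1}$ are within Hellinger distance $\alpha$ of each other. By \eqref{eq:e3}, the norm of $(\Delta_t,\Delta_t,0)$ for each of these three weights is at most $q_t+2\alpha$, and
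\[
|\ip{\Delta_t}{e_{t+1}-e_t}|+|\ip{c_t}{m_{t+1}-m_{t-1}}|\leq6\alpha(q_t+2\alpha)\leq q_t^2+21\alpha^2\leq q_t^2+42(d_t^2+d_{t+1}^2).
\]
So the sum in \eqref{eq:S} is at least $-84\sum_td_t^2-42D_n$.

\emph{The boundary term.} Let $w=(\omega-\hat\omega)/\lambda$. By \eqref{eq:e3},
\[
\|w_n\|^2_{m_{n+1}}\leq\tfrac32\|w_n\|_{m_n}^2+3D_n\leq\|w_n\|^2_{m_n}+\|w\|^2_{m_n}+\|w-w_n\|^2_{m_n}+3D_n.
\]
Combining this with \eqref{eq:dual} at time $n$, then using \eqref{eq:e3} again,
\[
\ip{\theta_n}{w_n}-\|w_n\|^2_{m_{n+1}}\geq\ip{\theta_n}{w}-2\|w\|^2_{m_n}-3D_n\geq\ip{\theta_n}{w}-8\|w\|_{\rho_*}^2-7D_n.
\]
Altogether, $S\geq\ip{\theta_n}{w}-8\|w\|^2_{\rho_*}-84\sum_td_t^2-49D_n$. We conclude by summing \eqref{eq:primal}, since $\sum_t\lag(x_t,\hat\omega)+\lambda\ip{\theta_n}{w}=\sum_t\lag(x_t,\omega)$.
\end{proof}

\subsection{Solving a Static Problem}
\label{sec:static}

The constraint $o=\iota$ has coefficients of both signs, whereas $o$ and $\iota$ separately have nonnegative ones. This is why we split the entropy. The notations of this subsection are local to it. We minimize, over positive $x\in\R^n$,
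\begin{equation}
\Phi(x)=f(x)+\sigma h(x),\qquad f(x)=\ip cx+h(Ax+b).\label{eq:static}
\end{equation}
Here $A$ and $b$ are nonnegative, each column of $A$ sums to at most one, and $Ax+b>0$ for $x>0$. Since $\nabla f(x)=c+A^\top\ln(Ax+b)$, we have
\begin{equation}
\|\nabla f(x)-\nabla f(x')\|_\infty\leq\|\ln x-\ln x'\|_\infty.\label{eq:lip}
\end{equation}
Let $L\geq1000$ be an integer and $B=e^{L/8}$. We assume that
\begin{equation}
n\leq B,\qquad1/B\leq\sigma\leq1,\qquad\|\nabla f(\one)\|_\infty\leq B,\qquad x_j\geq B\Rightarrow\partial_jf(x)\geq0.\label{eq:hyp}
\end{equation}
Alg.~\ref{alg:static} uses the parameters
\begin{gather*}
N=400L,\qquad\zeta=\frac1{8N^3},\qquad\tau=\min(\zeta,\sqrt{\zeta\sigma}),\qquad J=\lceil7L/\tau\rceil,\\
W_t=\frac{e^{-L}}{(1-\tau)^t},\qquad Q_t=1+\sigma W_t,\qquad\eta_t=\frac{\tau W_{t+1}}{Q_{t+1}}.
\end{gather*}

\begin{algorithm}
\caption{Accelerated entropic descent with a floor.\label{alg:static}}
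Set $z_0=\bar z_0=\one$\;
\For{$t=0,\dots,J-1$}{
Compute $y_t=(1-\tau)\bar z_t+\tau z_t$ and $V_t=-\eta_t(\nabla f(y_t)+\sigma\ln z_t)$\;
Update $z_{t+1}=\max(e^{-L},z_te^{V_t})$ and $\bar z_{t+1}=(1-\tau)\bar z_t+\tau z_{t+1}$\;
}
\Return{$z_J$}
\end{algorithm}

Write $p_t=\ln z_t$, $Y_t=Ay_t+b$, $\chi_t=\tau Az_t/Y_t$ and $k_t=\eta_tA^\top\chi_t$. The entries of $\chi_t$ lie in $[0,1]$. The usual proof of acceleration needs $k_t$ to be small. We show that $k_t$ is also the deceleration of $p_t$, so that a coordinate where it is large has already been driven to the floor.

\begin{prop}\label{prop:floor}
At every time $t$ and in every coordinate:
\begin{itemize}
\item[(i)] $p_t\leq L$ and $V_t\leq1/N$;
\item[(ii)] if $k_t>1/N$, then $p_t=-L$ and $V_t\leq0$, so the coordinate does not move;
\item[(iii)] if $p_t>-L$, then $V_t\geq-1/4$.
\end{itemize}
\end{prop}
\begin{proof}
Assume the claims at all times $i<t$. For such $i$, we have $-\frac14\leq p_{i+1}-p_i\leq\frac1N$, so $\frac34z_i\leq z_{i+1}\leq\frac32z_i$. As $y_{i+1}=(1-\tau)y_i+\tau\big((2-\tau)z_{i+1}-(1-\tau)z_i\big)$, we obtain
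\[
1-\tau+\chi_i/2\leq Y_{i+1}/Y_i\leq1+2\chi_i,\qquad\text{so}\qquad\chi_i/3-2\tau\leq\ln(Y_{i+1}/Y_i)\leq2\chi_i.
\]
Now $\tau\eta_i\leq\tau^2/\sigma\leq\zeta$, $\sigma\eta_i\leq\tau\leq\zeta$, and $\beta_i=\eta_{i+1}/\eta_i\in[1,\frac1{1-\tau}]$. Therefore, for some $a_i$,
\begin{equation}
V_{i+1}=\beta_i(V_i-a_i),\qquad k_i/3-3\zeta\leq a_i\leq2k_i+\zeta,\qquad k_{i+1}\leq\frac{e^{1/N}k_i}{(1-\tau)^2}\leq e^{2/N}k_i.\label{eq:dyn}
\end{equation}

We first check that $p_t\leq L$ in each coordinate. This is clear if $t=0$ or $p_{t-1}\leq L-1$. Otherwise, this coordinate of $y_{t-1}$ is at least $\tau e^{L-1}\geq B$, so $V_{t-1}\leq0$ by \eqref{eq:hyp}, and $p_t\leq p_{t-1}$.

If $t\leq N^2$, then $\eta_t\leq2\tau e^{-L}$. By \eqref{eq:lip}, $|V_t|\leq\eta_t(B+2L)\leq2\tau$. Also $k_t\leq\eta_t$, so all claims hold. Now let $t>N^2$ and fix a coordinate.

\emph{(i)} Suppose that $V_t>1/N$. By \eqref{eq:dyn}, $V_{i+1}\geq\alpha$ with $\alpha\in[0,1]$ implies $V_i\geq\alpha-4\zeta$. So $V_i\geq\frac1N-4\zeta N^2=\frac1{2N}$ for $t-N^2\leq i\leq t$. Then $p_t\geq-L+N/2>L$, a contradiction.

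\emph{(ii)} If $k_t>1/N$, then $k_i\geq e^{-2}/N$ for $t-N\leq i<t$. For these $i$, \eqref{eq:dyn} and $V_i\leq1/N$ give
\[
V_{i+1}\leq V_i-\frac{1}{3e^2N}+3\zeta+\frac{2\tau}N\leq V_i-\frac1{25N}.
\]
So $V_i\leq\frac1N-\frac1{50}\leq-\frac1{100}$ for $t-N/2\leq i\leq t$. Hence $p_t\leq\max(-L,L-N/200)=-L$.

\emph{(iii)} Suppose that $p_t>-L$ and $V_t<-1/4$. We show backwards, for $t-N/25\leq i\leq t$, that $p_i>-L$ and $V_i\leq-\frac14+\frac{3(t-i)}N\leq-\frac18$. Assume this at $i+1$. As $p_{i+1}>-L$, claim (ii) gives $k_i\leq1/N$. Thus $V_i\leq(1-\tau)V_{i+1}+\frac2N+\zeta$, which yields the bound on $V_i$. Moreover, $p_i=p_{i+1}-V_i\geq p_{i+1}+\frac18$. After $N/25=16L$ steps we reach $p_i>L$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:static}
Under \eqref{eq:hyp}, Alg.~\ref{alg:static} runs for $J=O(L^4+L^{5/2}/\sqrt\sigma)$ iterations. It returns $z\geq e^{-L}$ such that $\ip{\nabla\Phi(z)}{z-\mu}\leq e^{-L/2}$ for every probability vector $\mu$.
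\end{theorem}
\begin{proof}
Let $x^\circ$ minimize $\Phi$ over $X=[e^{-L},\infty)^n$. By \eqref{eq:hyp}, $x^\circ\leq B$. We have $\bar z_{t+1}-y_t=\tau(z_{t+1}-z_t)$, so
\[
W_{t+1}D(A\bar z_{t+1}+b\|Y_t)\overset{(a)}{\leq}Q_{t+1}\Big\langle k_t,\frac{(z_{t+1}-z_t)^2}{z_t}\Big\rangle\overset{(b)}{\leq}\frac{2Q_t}N\Big\langle\one,\frac{(z_{t+1}-z_t)^2}{z_t}\Big\rangle\overset{(c)}{\leq}Q_tD(z_{t+1}\|z_t),
\]
where \emph{(a)} uses \eqref{eq:e1} and Cauchy--Schwarz in the form $(Ag)^2\leq(Az_t)\,A(g^2/z_t)$, \emph{(b)} is Prop.~\ref{prop:floor}(ii), and \emph{(c)} uses $z_{t+1}\leq2z_t$ and $N\geq8$.

Let $\Phi_t(x)=f(y_t)+\ip{\nabla f(y_t)}{x-y_t}+\sigma h(x)$, so that $\Phi(x)=\Phi_t(x)+D(Ax+b\|Y_t)$. The point $z_{t+1}$ minimizes $\tau W_{t+1}\Phi_t+Q_tD(\cdot\|z_t)$ over $X$, and this function is $Q_{t+1}h$ plus an affine function. By convexity of $\Phi_t$ and the previous display, then by this minimality,
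\begin{align*}
W_{t+1}\Phi(\bar z_{t+1})&\leq W_t\Phi(\bar z_t)+\tau W_{t+1}\Phi_t(z_{t+1})+Q_tD(z_{t+1}\|z_t)\\
&\leq W_t\Phi(\bar z_t)+\tau W_{t+1}\Phi(x^\circ)+Q_tD(x^\circ\|z_t)-Q_{t+1}D(x^\circ\|z_{t+1}).
\end{align*}
So $W_t(\Phi(\bar z_t)-\Phi(x^\circ))+Q_tD(x^\circ\|z_t)$ is nonincreasing. It starts below $3B^3$, because $\Phi(\one)-\Phi(x^\circ)\leq\ip{\nabla f(\one)}{\one-x^\circ}\leq B^3$ and $D(x^\circ\|\one)\leq B^3$. As $Q_J\geq e^{6L}/B$, the output satisfies $d(x^\circ,z)^2\leq D(x^\circ\|z)\leq e^{-5L}$.

Both points lie in $X$, so $\|\ln z-\ln x^\circ\|_\infty\leq2e^{-2L}$. By \eqref{eq:lip}, $\|\nabla\Phi(z)-\nabla\Phi(x^\circ)\|_\infty\leq4e^{-2L}$. Finally, $0\leq\nabla\Phi(x^\circ)\leq2B$, and this gradient vanishes except where $x^\circ=e^{-L}$, in which case $z\leq2e^{-L}$. Hence
\[
\ip{\nabla\Phi(z)}{z-\mu}\leq4B^2e^{-L}+4e^{-2L}(2B^2+1)\leq e^{-L/2}.\qedhere
\]
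\end{proof}

\subsection{Counting the Sweeps}

\begin{theorem}\label{thm:main}
Consider the utility \eqref{eq:F} in any finite MDP, and let $\epsilon\in(0,1]$.
\begin{itemize}
\item[(i)] If $(1-\gamma)\rho_0\geq\delta>0$, Alg.~\ref{alg:main} is local and returns $\pi$ with $\phi(\pi)\leq\epsilon$. Its number of sweeps is
\[
O\Big((1+R)\,\frac{H}{\sqrt\epsilon}\,\ln^7\frac{8|\actions|(1+R)}{\delta\epsilon}\Big).
\]
\item[(ii)] For an arbitrary $\rho_0$, a local algorithm returns $\pi$ with $F(\mu_\pi)\geq\max_MF-\epsilon$. Its number of sweeps obeys the same bound, with $1/\delta$ replaced by $H|\states|$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\xi=e^{-L/3}$. As $H|\states|\leq1/\delta$, the choices \eqref{eq:params} give
\[
L\geq1000,\qquad\max(|\states||\actions|,\,1/\delta,\,G,\,4/\sigma)\leq Z\leq e^{L/500},\qquad\lambda\leq Z^2,\qquad T\xi\leq1.
\]
Consider a round that starts from a policy with $\delta\pi\geq e^{-2L}$, as the uniform one does. We show that its output $\pi'$ has the same property, and that
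\begin{equation}
\Gamma(\pi')\leq\tfrac12\Gamma(\pi)+2\lambda\xi.\label{eq:half}
\end{equation}

\emph{Evaluation.} The vector $\hat\rho\geq\delta$ is a probability vector with $\|\hat\rho-\rho_\pi\|_1\leq2e^{-L}$. So $\|\ln(\hat\rho/\rho_\pi)\|_\infty\leq2e^{-L}/\delta\leq\xi$. Also $\|\hat v-v_\pi\|_\infty\leq H(G+2/\delta)e^{-L}$, and so $\|\hat\omega-\omega_\pi\|_\infty\leq\xi$. By Prop.~\ref{prop:eb}, the price of any policy is within $5HG+\xi\leq\lambda$ of $\hat\omega$, and is thus admissible in Thm.~\ref{thm:prices}.

We have $D_0=2D(\rho_*\|\hat\rho)+\sigma D(\mu_*\|x_0)$. The probability vectors $\hat\rho$, $x_0$, $\rho_\pi$ and $\mu_\pi$ are all at least $e^{-2L}$. Hence $D_0\leq6L$ and, by \eqref{eq:e2}, \eqref{eq:e1} and \eqref{eq:gap},
\begin{equation}
D_0\leq(3+2L)\big(2d(\rho_*,\rho_\pi)^2+\sigma d(\mu_*,\mu_\pi)^2\big)+3\xi\leq7L\,\Gamma(\pi)+3\xi.\label{eq:D0}
\end{equation}

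\emph{Static problems.} We show by induction that the entries of $o_t,\iota_t,x_t$ lie in $[e^{-2L},25L]$ and that, for $t\geq1$, $\ip{\nabla E_t(x_t)}{x_t-\mu_*}\leq\xi$. The case $t=0$ is clear. Since $\ip{x}{\ln\pi_x}=h(x)-h(o(x))$, we have, up to an affine function,
\[
E_t(x)=\alpha_0\sigma h(x)+\alpha_1h(o(x))+\alpha_2h(\iota(x)),\qquad\alpha_0,\alpha_1,\alpha_2\in[99,101].
\]
Moreover, $\alpha h(u)-h(\alpha u)$ is linear in $u$. So, up to a constant, $E_t/202$ has the form \eqref{eq:static}, with $Ax+b=(\alpha_1o(x),\alpha_2\iota(x))/202$ and temperature $\alpha_0\sigma/202\in[\sigma/3,1]$. The corresponding $f$ satisfies
\[
\big|202\nabla f(x)-\alpha_1\ln o(x)-\alpha_2\gamma P\ln\iota(x)+100(\ln o_{t-1}+\gamma P\ln\iota_{t-1}+\sigma\ln x_{t-1})\big|\leq9,
\]
where the terms in $r$ and $\hat\omega$ contribute at most $1$, and those in $w$ at most $8$. It follows that $\|\nabla f(\one)\|_\infty\leq6L$. If $x(s,a)\geq e^{L/8}$, then, as $\iota(x)\geq\delta$,
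\[
202\,\partial_{s,a}f(x)\geq99L/8-101\ln(1/\delta)-300\ln(25L)-9\geq0.
\]
So \eqref{eq:hyp} holds. Thm.~\ref{thm:static} gives $x_t\geq e^{-L}$ and $\ip{\nabla E_t(x_t)}{x_t-\mu_*}\leq202e^{-L/2}\leq\xi$.

Now apply Thm.~\ref{thm:prices} with $n=t$ and $\omega=\omega_*$. The sum is nonnegative by Prop.~\ref{prop:opt}, so $50D_t\leq600L+9$. Thus $\|\nu_t\|_1\leq2\|\nu_*\|_1+2D_t\leq25L$. As $x_t\leq o_t$ and $\iota_t\geq\delta$, the induction is complete. In particular, $\delta\pi'\geq\delta e^{-L}/(25L)\geq e^{-2L}$.

\emph{Improvement.} Apply Thm.~\ref{thm:prices} with $n=T$ and $\omega=\omega_{\pi'}$:
\begin{align*}
\frac T\lambda\Gamma(\pi')&\overset{(a)}{\leq}\frac1\lambda\sum_{t=1}^T\big(\lag(x_t,\omega_{\pi'})+F_\sigma(\pi_*)\big)\leq100D_0+\frac8{\lambda^2}\|\omega_{\pi'}-\hat\omega\|^2_{\rho_*}+T\xi\\
&\overset{(b)}{\leq}700L\,\Gamma(\pi)+24\big(\Gamma(\pi')+\Gamma(\pi)\big)+(T+324)\xi,
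\end{align*}
where \emph{(a)} is Prop.~\ref{prop:round} at $\bar x$ together with convexity, and \emph{(b)} uses \eqref{eq:D0} and Prop.~\ref{prop:eb} for both $\pi$ and $\pi'$. As $T/\lambda\geq2000L$, this proves \eqref{eq:half}. So the final policy satisfies $\Gamma(\pi)\leq2^{1-L}G+4\lambda\xi\leq e^{-L/4}$.

\emph{Exploitability.} For the final policy $\pi$ and any policy $\tilde\pi$, \eqref{eq:soft} and \eqref{eq:gap} give
\[
\ip{\mu_{\tilde\pi}-\mu_\pi}{r-\ln\rho_*}=\sigma\ip{\mu_{\tilde\pi}-\mu_\pi}{\ln\pi_*}\leq-\sigma\ip{\mu_\pi}{\ln\pi_*}\leq\sigma\ln|\actions|+\Gamma(\pi).
\]
By \eqref{eq:y}, $\|\ln(\rho_\pi/\rho_*)\|_\infty\leq\ell\sqrt{\Gamma(\pi)/\delta}$. Hence $\phi(\pi)\leq\epsilon/2+\Gamma(\pi)+2\ell\sqrt{\Gamma(\pi)/\delta}\leq\epsilon$.

\emph{Cost.} An iteration of Alg.~\ref{alg:static} takes one forward and one backward sweep. All other operations are statewise, and all step sizes are fixed in advance. We have $J=O(L^4/\sqrt\epsilon)$ and $T=O((1+R)HL^2)$. The total $L(2\lceil HL\rceil+2TJ)$ is as claimed in (i).

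\emph{Arbitrary $\rho_0$.} Mix $\rho_0$ with the uniform distribution, giving the latter the weight $\alpha=\big(\frac{\epsilon}{8(1+R+\ln|\states|)}\big)^2$. The occupancy measure of every policy is mixed with the same weights. The entropy of a mixture exceeds the mixture of the entropies by an amount between zero and the binary entropy of $\alpha$, which is at most $2\sqrt\alpha$. So the utility of every policy changes by at most $\alpha(2R+\ln|\states|)+2\sqrt\alpha\leq\epsilon/4$. Applying (i) with accuracy $\epsilon/2$ and $\delta=\alpha/(H|\states|)$ proves (ii).
\end{proof}

The number of operations in a sweep is linear in the number of nonzero transitions. So, for fixed $\gamma$, $R$ and $\epsilon$, Thm.~\ref{thm:main}(ii) gives a nearly linear-time algorithm.

\section{A Corridor Requires $H/\sqrt\epsilon$ Sweeps}

We now show that Thm.~\ref{thm:main} is tight for pure exploration ($r=0$). The states are $1,\dots,N$ and the actions are left and right. Moves are deterministic, and an agent that hits a wall stays in place. For $N\geq2\gamma H$, let $\alpha=\gamma H/N\leq\frac12$. The initial distributions $\rho_0^+$ and $\rho_0^-$ both spread a mass $1-\alpha$ uniformly. The surplus $\alpha$ is put on state $1$ for $\rho_0^+$, and on state $N$ for $\rho_0^-$. In both cases, the algorithm is told that $\rho_0\geq\frac1{2N}$.

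An agent travels about $H$ steps, so it cannot carry the surplus across a long corridor. The population can, if everybody drifts away from the surplus, and for this the states in the middle must learn on which side it lies.

\begin{theorem}\label{thm:lower}
Consider a local algorithm using $K$ sweeps, and let $N\geq\max(4K+6,2\gamma H)$. On one of the two instances, its output satisfies
\[
\phi(\pi)\geq\max_MF-F(\mu_\pi)\geq\frac{\gamma^2H^2}{18N^2}.
\]
Consequently, for $\epsilon\leq1/400$, guaranteeing suboptimality or exploitability at most $\epsilon$ requires at least $\frac{\gamma H}{20\sqrt\epsilon}-2$ sweeps, on an MDP with at most $H/\sqrt\epsilon$ states.
\end{theorem}
\begin{proof}
Let $p_k$ be the probability of moving right at state $k$, and write $\rho[k]=\sum_{j\leq k}\rho(j)$. Summing the Bellman flow over the first $k$ states shows that a probability vector $\rho$ is the occupancy of this policy if and only if
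\begin{equation}
\rho[k]=\rho_0[k]-\gamma H\big(\rho(k)p_k-\rho(k+1)(1-p_{k+1})\big),\qquad1\leq k<N.\label{eq:cut}
\end{equation}
For $\rho_0^+$, the uniform distribution satisfies \eqref{eq:cut} with $p_k=1-\frac{2k-1}{4N}$. By symmetry, the optimal entropy is $\ln N$ in both instances. The loss of a policy is thus the KL divergence of its occupancy from the uniform distribution.

The two instances differ only at states $1$ and $N$. So the algorithm outputs the same $p_k$ in both for the middle states $T_1\leq k\leq T_2$, where $T_1=K+2$ and $T_2=N-K-1$. Let $\Delta$ be the occupancy of its output on $\rho_0^+$ minus that of its output on $\rho_0^-$. For $T_1\leq k<T_2$, subtracting the two versions of \eqref{eq:cut} gives
\[
\alpha\leq\tfrac12\|\Delta\|_1+\gamma H\big(|\Delta(k)|\,p_k+|\Delta(k+1)|\,(1-p_{k+1})\big).
\]
There are $N-2K-3\geq N/2$ such values of $k$, and the terms in parentheses sum to at most $\|\Delta\|_1$. Averaging gives $\alpha\leq(\frac12+2\alpha)\|\Delta\|_1\leq\frac32\|\Delta\|_1$. By Pinsker's inequality and the triangle inequality, the average of the two losses is at least $\|\Delta\|_1^2/8\geq\alpha^2/18$.

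For the consequence, take $N=\lfloor\gamma H/(5\sqrt\epsilon)\rfloor$. If $N<6$ there is nothing to prove. Otherwise $N\geq2\gamma H$ and $\alpha^2/18>\epsilon$, so we need $4K+6>N$.
\end{proof}

\textbf{Randomization.} The proof bounds the average of the two losses for each random seed. So the theorem holds in expectation for randomized algorithms.

\textbf{Global information.} Finite-precision line searches or stopping tests do not help either. Suppose that a deterministic algorithm broadcasts $b\geq1$ bits, computed arbitrarily from the whole instance. Take $8b$ disjoint corridors of equal mass, each with its own sign, so that the loss is the average of their losses. Once the broadcast is fixed, so is the policy in the middle of each corridor. By the proof above, each corridor then has a bad sign, for which it loses at least $\alpha^2/18$ whatever is done outside the middle. For uniformly random signs, fewer than a quarter of the corridors get their bad sign with probability at most $e^{-b}$, by Hoeffding's inequality. As $2^be^{-b}<1$, some instance loses at least $\alpha^2/72$ for every possible broadcast.

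\section{Conclusion}

For maximum-entropy exploration and KL marginal matching, the effective horizon is $H/\sqrt\epsilon$ up to logarithms, against $H$ for linear utilities. The extra factor has a direct meaning in the mean-field game: a surplus of agents is absorbed by a chain of small displacements, over a distance much longer than any agent travels. The upper bound shows that nothing worse happens in any finite MDP, even though the reward $-\ln\rho$ is unbounded.

We did not optimize the constants or the logarithms. They are large, and we make no claim that Alg.~\ref{alg:main} outperforms OMD in practice. The lower bound concerns local algorithms, and does not apply to methods based on global linear solves. We do not know whether the factor $1+R$ is needed, nor whether the exploitability bound holds at the same rate without full support. It would also be interesting to determine the effective horizon of other $f$-divergences.

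\end{document}
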